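# Forward Lines Suffice: Sharp and Exact Transfer Theorems for Electrostatic Field Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Electrostatic Field Matching (EFM) carries a source distribution to a target along the field lines of a capacitor. Its transfer theorem needs random branching and the field in all of space. The algorithm used in practice only moves forward and stops at the second plate, so the theorem does not cover it. We prove a transfer theorem for this algorithm. Let $D$ be the dimension, $L$ the distance between the plates, $m_{\mathbb P},m_{\mathbb Q}$ the means and $\sigma^2$ the total variance of the two distributions. The total variation error is
$$\frac2\pi\arctan\frac{|m_{\mathbb P}-m_{\mathbb Q}|}{L}+O\Big((\sigma/L)^{2D/(D+2)}\Big).$$
The implied constant is absolute, and the exponent is optimal in every dimension. We also show that mirror charges remove the error altogether. With them, forward motion between the plates is exact for every $L$ and all probability measures, and it is deterministic whenever the source has a density.

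## 1 Introduction

Many generative models turn one distribution into another by moving samples along a vector field. The source may be noise or a second data set. Several recent models take this field from electrostatics.

**Poisson Flow Generative Models** (Xu et al., 2022) treat the data as a charge on a hyperplane. Its field lines connect the data to the uniform distribution on a distant hemisphere.

**Electrostatic Field Matching** (Kolesov et al., 2025) puts a source $\mathbb P$ and a target $\mathbb Q$ on parallel plates, with opposite charges. Its main theorem says that a certain stochastic motion along the field lines sends $\mathbb P$ to $\mathbb Q$ when both have compact support. This motion may leave the source backwards, and it may pass through the target plate and return. The implemented sampler omits both possibilities. The authors list these omissions, the choice of the interplate distance and the choice of the training volume as limitations.

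**Interaction Field Matching** (Manukhov et al., 2025) avoids the exterior lines by replacing the electrostatic field with a different one.

This leaves open whether the electrostatic field between the plates is enough for distribution transfer. We know of no earlier error bound for the implemented EFM sampler.

**Contributions.** We remove the backward lines and the stopping rule from the EFM theorem in two ways.

1. For the unchanged EFM field, we determine the error of the forward-only sampler up to a sharp remainder with a dimension-free constant (Theorem 3.1). Aligning the means removes the leading term and gives an explicit bounded training volume (Corollary 3.2).
2. For the capacitor with mirror charges, the forward-only sampler is exact, with no assumption on supports, moments or regularity (Theorem 3.3).

## 2 Background and Related Works

### 2.1 Basic physics

Put $n=D+1$ and write points of $\mathbb R^n$ as $p=(x,z)$. Let $\hat z$ be the last basis vector; vectors orthogonal to it are *horizontal*. The region between the plates is $\Pi=\mathbb R^D\times(0,L)$. We use $\mathrm{TV}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$. The letter $C$ denotes absolute constants, which in particular do not depend on $D$.

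**The field of a point charge.** A unit charge at the origin has the field $\mathbf e(p)=p/(S_D|p|^n)$, where $S_D$ is the area of the unit sphere in $\mathbb R^n$. For $z>0$, the function $K_z(x)=2e_z(x,z)$ is the Poisson kernel. It is a probability density with Fourier transform $\exp(-z|\xi|)$.

**Spherical caps.** The uniform probability of a cap of angular radius $\theta$ is
$$F(\theta)=\int_0^\theta\sin^{D-1}t\,dt\Big/\int_0^\pi\sin^{D-1}t\,dt .$$
The substitution $\sin t=y\sin\theta$ shows that $F(\theta)/\sin^D\theta$ increases on $(0,\pi/2]$. Hence
$$F(\theta)\le\tfrac12\sin^D\theta\qquad(0\le\theta\le\pi/2).\tag{1}$$

**Flux and solid angle.** By a *convex surface* we mean a Borel subset $\Sigma$ of the boundary of an open convex set. It has a unit normal $N$ almost everywhere. For any point $o$, define the measure $\mu_o=|\mathbf e(p-o)\cdot N|\,dS$ on $\Sigma$. A straight line meets $\Sigma$ transversally at most twice, so the area formula gives
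$$\mu_o\Big\{p:\frac{p-o}{|p-o|}\in A\Big\}\le2\,\mathrm{Unif}(A),\qquad\text{and in particular }\mu_o(\Sigma)\le2.\tag{2}$$

**Boundary values.** We use the following classical theorem (Stein, 1970, Chapter VII). If $f\in L^1(\mathbb R^D)$, then $\int\mathbf e(x-x',z)f(x')\,dx'$ has a finite nontangential limit from $z>0$ at almost every point of $\{z=0\}$. The vertical component of the limit is $f/2$.

### 2.2 Electrostatic Field Matching (EFM)

The EFM field is
$$\mathbf E(x,z)=\int\mathbf e(x-x',z)\,d\mathbb P(x')-\int\mathbf e(x-y',z-L)\,d\mathbb Q(y').\tag{3}$$
In $\Pi$ its vertical component is $E_z=\frac12(\mathbb P*K_z+\mathbb Q*K_{L-z})>0$. The field lines there are the graphs of solutions of
$$\gamma'(z)=\mathbf E_x(\gamma(z),z)\big/E_z(\gamma(z),z).\tag{4}$$

The map in Theorem 3.1 of Kolesov et al. (2025) chooses at random the side on which to leave the source plate. It also decides at random whether to stop on reaching the target plate. Their Algorithm 2 simply solves (4) from $z=0$ to $z=L$.

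The omitted lines are not rare. When $\mathbb P$ has a density, the vertical field just behind the source plate is $\frac12(\mathbb Q*K_L-\mathbb P)$. The stochastic map therefore starts backwards with probability $\frac12\mathrm{TV}(\mathbb P,\mathbb Q*K_L)$, which tends to $1/2$ as $L\to\infty$. A small error bound for the algorithm cannot be obtained by neglecting these lines.

### 2.3 Related transfer theorems

Manukhov et al. (2025) extend the EFM theorem to general interaction fields, for continuous distributions of compact support. They also design a non-electrostatic field whose lines stay between the plates. Shlenskii et al. (2026) identify such forward-only fields with conditional flow matching, and show that EFM lies outside this class. Lee et al. (2026) prove exact transport by a Coulomb field without plates. They assume a smooth positive source and a target on a compact manifold of codimension at least two.

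Several of our tools are classical. Transport by a flux of prescribed divergence goes back to Dacorogna and Moser (1990), and its decomposition into curves to Smirnov (1994). The conserved quantity in Lemma A.5(a) is the stream function of two point charges. The method of images is standard (Jackson, 1999), and interpolation of densities through Laplace's equation in space and time appears in Brenier (2003). The main new ingredients are the convexity and transversality statements of Lemma A.5 and the dimension-free flux estimate of Lemma B.1.

## 3 Forward-Only Field Matching

In §3.1 we describe the mechanism. In §3.2 we state the theorems, and in §3.3 we give the resulting procedures.

### 3.1 Intuitive explanation

When $L$ is large, the plates look like two point charges at the means. The segment joining them makes some angle $\tau$ with the vertical. Label each line of this pair by the direction in which it leaves the positive charge.

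The lines that leave forwards form a hemisphere of directions. The lines that reach the negative charge from inside $\Pi$ form a second hemisphere, rotated by $2\tau$. So a fraction $2\tau/\pi$ of the forward lines is lost, whatever the dimension.

For spread-out charges, we show that each hemisphere of lines fills a convex body. We then bound the flux of the true field through the boundaries of these bodies. Because the point charges sit at the means, the first-order part of that flux vanishes.

The loss occurs because each charge sends flux through the opposite plate. Mirror charges cancel this flux, which leads to an exact theorem.

### 3.2 Formal theoretical justification

Let $\mathbb P,\mathbb Q$ be Borel probability measures on $\mathbb R^D$, with $D\ge1$. Flux defines a probability measure $\Lambda$ on the solutions $\gamma:[0,L]\to\mathbb R^D$ of (4) (Lemma A.2). Let $\Lambda_x$ be its conditional law given $\gamma(0)=x$. The **forward-only sampler** is
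$$T_\to(x)=\gamma(L),\qquad\gamma\sim\Lambda_x .$$

If $\mathbb P$ has a density, however rough, then $T_\to$ is deterministic $\mathbb P$-almost everywhere. Its line is the limit of the lines through $(x,\varepsilon)$ as $\varepsilon\downarrow0$ (Lemma A.4). Thus $T_\to$ is the implemented EFM sampler, with the exact field and exact integration. Conditioning is needed only for singular sources, such as an atom, from which many lines emerge.

**Theorem 3.1 (Forward-only Electrostatic Field Matching).** *Let $T_\to$ be the forward-only sampler of the field (3). For $X\sim\mathbb P$, put*
$$\beta_L=\mathrm{TV}\big(\mathrm{Law}(T_\to(X)),\mathbb Q\big).$$
*When the second moments are finite, let $m_{\mathbb P},m_{\mathbb Q}$ be the means, and put*
$$\sigma^2=\operatorname{tr}\operatorname{Cov}\mathbb P+\operatorname{tr}\operatorname{Cov}\mathbb Q,\qquad\tau=\arctan\frac{|m_{\mathbb P}-m_{\mathbb Q}|}{L}.$$

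*(i) For all $D\ge1$, all $L>0$ and all $\mathbb P,\mathbb Q$ with finite second moments,*
$$\Big|\beta_L-\frac{2\tau}{\pi}\Big|\le C\Big(\frac\sigma L\Big)^{2D/(D+2)} .$$

*(ii) If $D\ge3$ and each distribution is supported within distance $R$ of its mean, then $|\beta_L-2\tau/\pi|\le CR^2/L^2$.*

*(iii) For arbitrary $\mathbb P,\mathbb Q$, with no moment assumption, $\beta_L\to0$ as $L\to\infty$.*

*(iv) The bound in (i) is optimal. For every $D$ and $L$ there are compactly supported $\mathbb P,\mathbb Q$ with equal means, with $\sigma/L>0$ arbitrarily small, and with $\beta_L\ge\frac1{16}(\sigma/L)^{2D/(D+2)}$.*

In particular, for $D\ge3$ and finite second moments, $L\beta_L\to\frac2\pi|m_{\mathbb P}-m_{\mathbb Q}|$. A translation of the source removes this term.

**Corollary 3.2 (Aligned means).** *If $m_{\mathbb P}=m_{\mathbb Q}=m$, then $\beta_L\le C(\sigma/L)^{2D/(D+2)}$. Outside an event of probability at most $C(\sigma/L)^{2D/(D+2)}$, the whole sampled line lies in the cylinder $\{|x-m|\le2L\sqrt D,\ 0\le z\le L\}$.*

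For the exact theorem, place the charge $2\mathbb P$ on every plane $z=2jL$ and the charge $-2\mathbb Q$ on every plane $z=(2j+1)L$, where $j\in\mathbb Z$. Precisely, set
$$\mathbf g(x,z)=2\sum_{j\ge0}\big[\mathbf e(x,z+2jL)+\mathbf e(x,z-2(j+1)L)\big],$$
$$\mathbf E^{\rm m}(x,z)=\int\mathbf g(x-x',z)\,d\mathbb P(x')+\int(-\mathbf g_x,g_z)(x-y',L-z)\,d\mathbb Q(y').\tag{5}$$

**Theorem 3.3 (Exact forward-only transfer).** *Let $D\ge1$ and $L>0$, and let $\mathbb P,\mathbb Q$ be arbitrary Borel probability measures. The forward-only sampler $T^{\rm m}_\to$ of the field (5) satisfies*
$$X\sim\mathbb P\ \Longrightarrow\ T^{\rm m}_\to(X)\sim\mathbb Q .$$
*It is deterministic if $\mathbb P$ has a density, and invertible up to null sets if $\mathbb Q$ has one too. Moreover, $\mathbf E^{\rm m}$ is the only curl-free admissible field in $\Pi$ (Definition A.1) whose fluxes through the two plates are $\mathbb P$ and $\mathbb Q$.*

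Theorem 3.1(i)–(iii) and Corollary 3.2 are proved in Appendix B. Part (iv) is proved in §4.2, and Theorem 3.3 in Appendix C.

### 3.3 Learning and Inference Algorithm

**Training.** With the field (3), first translate the source by $m_{\mathbb Q}-m_{\mathbb P}$. For $D\ge2$ and $0<\delta<1$, any $L\ge C\sigma/\delta$ then gives error at most $\delta$. The cylinder of Corollary 3.2 serves as a training volume.

With the field (5), any $L$ can be used. This field is still an expectation over the data, so it can be estimated from minibatches. Its kernel is determined by two scalar functions of $(|x|,z)$.

**Inference.** In both cases, solve (4) from $z=0$ to $z=L$. No one-sided field values or stopping probabilities have to be estimated.

## 4 Analytic Illustrations

### 4.1 Point to point

If $\mathbb P$ and $\mathbb Q$ are point masses, then $\sigma=0$ and Theorem 3.1(i) gives $\beta_L=2\tau/\pi$ exactly. When the two points are at distance $L$ in $\mathbb R^D$, half of the samples miss the target, in every dimension.

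### 4.2 Point and sphere to point

This example proves Theorem 3.1(iv). Fix $0<t\le1$ and put
$$\varepsilon=\int_{|x|<tL}K_L(x)\,dx=2F(\arctan t).$$
Take $\mathbb Q=\delta_0$ and $\mathbb P=(1-\varepsilon)\delta_0+\varepsilon\,\mathrm{Unif}\{|x|=tL\}$. Both means are zero, and $\sigma^2/L^2=\varepsilon t^2$.

By rotational symmetry, $|\gamma|$ solves a scalar differential equation. So $|\gamma(0)|$ and $|\gamma(L)|$ are nondecreasing functions of $|\gamma(L/2)|$. The events $\{|\gamma(0)|<tL\}$ and $\{\gamma(L)=0\}$ are therefore nested.

By Lemma A.2, the two endpoints have laws $\frac12(\mathbb P+K_L)$ and $\frac12(\delta_0+\mathbb P*K_L)$ under $\Lambda$. Both events thus have probability $1/2$, and they coincide almost surely. The sampler sends the origin to the origin and the sphere away from it, so $\beta_L=\varepsilon$.

Finally,
$$\varepsilon\ge\frac{2}{\pi D}\sin^D(\arctan t)\ge\frac2{\pi D}\Big(\frac t{\sqrt2}\Big)^D\ge\Big(\frac t4\Big)^D .$$
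Hence $\sigma^2/L^2\le16\,\varepsilon^{(D+2)/D}$, which gives $\beta_L\ge\frac1{16}(\sigma/L)^{2D/(D+2)}$. As $t\to0$, we have $\sigma/L\to0$. ∎

## 5 Limitations

**Exact fields.** The theorems do not include the errors of a neural approximation or of an ODE solver, and we report no experiments. These errors may grow with $L$, so our results alone do not determine the best $L$ for a trained model.

**Small distances.** The remainder in Theorem 3.1(i) is small only when $L$ is large compared with $\sigma$. We have not optimized the absolute constant.

**Modified charges.** Theorem 3.3 holds for every $L$, but it changes the field. By §4.1, forward-only transfer with the original field is in general not exact.

## A Properties of field lines between the plates

### A.1 General fields

**Definition A.1 (Admissible field).** A smooth divergence-free field $\mathbf E$ on $\Pi$, integrable on bounded subsets of $\Pi$, is *admissible* if:

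(a) for each $z\in(0,L)$, $f_z=E_z(\cdot,z)$ is a positive probability density, and $f_z$ converges weakly to probability measures $f_0$ and $f_L$ as $z\to0$ and $z\to L$;

(b) $R^{-1}\int_0^L\int_{R<|x|<2R}|\mathbf E_x|\,dx\,dz\to0$ as $R\to\infty$.

We call $f_0$ and $f_L$ the fluxes through the plates.

The field (3) is admissible, with
$$f_0=\tfrac12(\mathbb P+\mathbb Q*K_L),\qquad f_L=\tfrac12(\mathbb Q+\mathbb P*K_L).\tag{6}$$
To check (b), note that $\int_0^L|\mathbf e_x|\,dz\le C_{D,L}\min(|x|^{1-D},|x|^{-D})$. For a single charge on a plate, the expression in (b) is therefore bounded uniformly in $R$ and in the position of the charge, and it tends to zero. Dominated convergence gives (b).

**Lemma A.2 (The law of a field line).** *Let $\mathbf E$ be admissible. Let $\Lambda$ be the law of the maximal solution of (4) with $\gamma(L/2)\sim f_{L/2}$. Almost surely $\gamma$ extends continuously to $[0,L]$. Moreover, $\gamma(z)\sim f_z$ for every $z\in[0,L]$.*

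*Proof.* Put $V=\mathbf E_x/E_z$. The equation $\operatorname{div}\mathbf E=0$ reads $\partial_zf+\operatorname{div}_x(fV)=0$. By Liouville's formula, the flow from height $L/2$ to height $z$, where it is defined, carries $f_{L/2}$ to a restriction of $f_z$. So for Borel $A\subset\Pi$, the expected horizontal length of the part of the line in $A$ is at most $\int_A|\mathbf E_x|$.

An unbounded line with $|\gamma(L/2)|\le R$ has horizontal length at least $R$ in $\{R<|x|<2R\}$. By (b) and Markov's inequality, almost every line is bounded. It is therefore defined on $(0,L)$, and $\gamma(z)$ has law exactly $f_z$ there.

Taking $A$ bounded shows that almost every line has finite length, so it has limits at both ends. Their laws are $f_0$ and $f_L$ by (a). ∎

**Lemma A.3 (Counting crossings).** *For a convex surface $\Sigma\subset\Pi$, the $\Lambda$-expected number of points at which a line meets $\Sigma$ is $\int_\Sigma|\mathbf E\cdot N|\,dS$.*

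*Proof.* Split $\Sigma$ into countably many Borel pieces, each lying in a flow box over a small horizontal disc at some height $z_0$. Project the box onto the disc along the lines. The pullback of $f_{z_0}dx$ is the flux form of $\mathbf E$. Indeed, both forms annihilate $\mathbf E$, both are invariant under its flow, and they agree on the disc. Now apply the area formula to the projection of each piece, and use $\gamma(z_0)\sim f_{z_0}$. ∎

**Lemma A.4 (One line per point).** *Let $\mathbb P$ have a density, and let $\mathbf E$ be admissible. Suppose that near $z=0$ it is a positive multiple of the field of $\mathbb P$ plus a field harmonic across $z=0$. Then, for $f_0$-almost every $x$, the law $\Lambda_x$ is concentrated on one line. On compact subsets of $(0,L)$, this line is the limit of the lines through $(x,\varepsilon)$ as $\varepsilon\downarrow0$.*

*Proof.* We combine the standard sawtooth construction with Nagumo's uniqueness argument. By the boundary value theorem of §2.1, $\mathbf E$ has a finite nontangential limit at almost every $x$. Its vertical component is the density of $f_0$, which is positive $f_0$-almost everywhere. At such a point $V$ has a finite nontangential limit. Interior gradient estimates for harmonic functions, applied in a wider cone, give $z|\nabla_xV|\to0$ nontangentially.

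For an integer $M\ge1$ and a rational $\delta\in(0,L)$, let $A$ be the set of those $x$ for which
$$|V|\le M\quad\text{and}\quad z|\nabla_xV|\le\tfrac12\qquad\text{on }O_x=\{(y,z):|y-x|<2Mz,\ 0<z\le\delta\}.$$
These countably many closed sets cover $f_0$-almost every point. Fix one of them and put $O=\bigcup_{x\in A}O_x$.

A line that is in $O_x$ at some height stays in $O_x$ up to height $\delta$. Hence the events $\{(\gamma(z),z)\in O\}$ decrease as $z\downarrow0$. Their probabilities are at least $f_z(A)$, and $\liminf_{z\to0}f_z(A)\ge f_0(A)$ by Fatou's lemma. Their intersection lies in $\{\gamma(0)\in A\}$, which has probability $f_0(A)$.

So almost every line starting at a point $x\in A$ stays in $O$ on $(0,\delta]$. It has slope at most $M$ there, and therefore lies in $O_x$. By Gronwall's inequality, two solutions that are in $O_x$ at height $\varepsilon$ differ at height $\delta$ by at most $4M\varepsilon(\delta/\varepsilon)^{1/2}$. Letting $\varepsilon\to0$ and using continuous dependence on initial data proves both claims. ∎

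### A.2 Two point charges

Fix $a=(x_a,0)$ and $b=(x_b,L)$, and let $\mathbf E^0(p)=\mathbf e(p-a)-\mathbf e(p-b)$. Put
$$\ell=|b-a|,\qquad u=\frac{b-a}\ell,\qquad\tau=\arccos\frac L\ell,\qquad d_a=|p-a|,\qquad d_b=|p-b|.$$
When $x_a,x_b$ are the means, this $\tau$ is the angle in Theorem 3.1.

A point off the axis through $a$ and $b$ has the form $p=a+su+r\eta$, with $r>0$ and $\eta$ a unit vector orthogonal to $u$. Let $\theta,\theta'$ be the angles of the triangle $abp$ at $a$ and $b$. Then
$$c:=\cot\theta=\frac sr,\qquad c':=\cot\theta'=\frac{\ell-s}r,\qquad\theta+\theta'<\pi .$$
Also, $d_a\le d_b$ if and only if $\theta'\le\theta$. Define $\Theta\in(0,\pi)$, $\omega$ and $\Gamma$ by
$$F(\Theta)=F(\theta)+F(\theta'),\qquad\omega=u\cos\Theta+\eta\sin\Theta,\qquad\Gamma=s-r\cot\Theta .$$
Since $\Theta>\theta$, we have $\Gamma>0$. Since $z=s\cos\tau+r\,\eta\cdot\hat z$, we also have
$$z-\Gamma\cos\tau=\frac{r}{\sin\Theta}\;\omega\cdot\hat z .\tag{7}$$

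**Lemma A.5 (The forward lines fill a convex body).**

*(a) Off the axis, $\omega$ is constant along the lines of $\mathbf E^0$.*

*(b) $\Gamma$ extends to a finite convex function on $\mathbb R^n$. The open convex set $\Omega_a=\{z>\Gamma\cos\tau\}$ contains the open segment from $a$ to $b$. Its closure meets $\{z\le0\}$ only at $a$.*

*(c) At points of $\partial\Omega_a\cap\Pi$ with $d_a\le d_b$, we have $\mathbf E^0\cdot N=0$. At these points, for every horizontal $v$,*
$$|v\cdot N|\le\frac{8|v|}{L}\,\frac{d_b}{d_a}\,|(p-a)\cdot N| .$$

*Proof.* Put $k(t)=(1+t^2)^{-n/2}$, so that $k(\cot\theta)=\sin^n\theta$. Write $\cot\Theta=h(c,c')$, a function on the half-plane $c+c'>0$. The definition of $\Theta$ gives
$$k(h)\,dh=k(c)\,dc+k(c')\,dc'.\tag{8}$$

(a) The field $\mathbf E^0$ lies in the span of $u$ and $\eta$, so it preserves $\eta$. Next,
$$(p-a)\cdot\nabla c=(p-b)\cdot\nabla c'=0,\qquad(p-b)\cdot\nabla c=(p-a)\cdot\nabla c'=-\ell/r .$$
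As $k(c)=(r/d_a)^n$ and $k(c')=(r/d_b)^n$, equation (8) gives $\mathbf E^0\cdot\nabla h=0$.

(b) *Concavity of $h$.* Put $(\theta_1,\theta_2,\theta_3)=(\theta,\theta',\pi-\Theta)$, so that $\sum F(\theta_i)=1$. Let $w_i=\cos\theta_i/\sin^D\theta_i$. Along an affine path in the $(c,c')$-plane, set $y_1=k(c)\dot c$, $y_2=k(c')\dot c'$ and $y_3=-y_1-y_2$. Differentiating (8) gives
$$k(h)\,\ddot h=-n\,(w_1y_1^2+w_2y_2^2+w_3y_3^2).$$
This is nonpositive if no $\theta_i$ exceeds $\pi/2$. Otherwise, relabel the indices so that $\theta_3>\pi/2$. Then $F(\theta_1)+F(\theta_2)=F(\pi-\theta_3)<\frac12$.

On $[0,\pi/2)$, regard $\sin^D\theta/\cos\theta$ as a function of $F(\theta)$. It vanishes at zero, and its derivative is a positive multiple of $D+\tan^2\theta$. It is thus convex and superadditive, so $1/w_1+1/w_2\le1/|w_3|$. By the Cauchy–Schwarz inequality, $|w_3|(y_1+y_2)^2\le w_1y_1^2+w_2y_2^2$.

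Hence $h$ is concave. The perspective of a concave function is concave, so $\Gamma=s-r\,h(s/r,(\ell-s)/r)$ is convex in $(s,r)$.

*The gradient of $\Gamma$.* By (8), $\sin^n\Theta\;\nabla\Gamma=A_1u+A_2\eta$, where
$$A_1=\sin^n\Theta-\sin^n\theta+\sin^n\theta',$$
$$A_2=-\sin^D\Theta\cos\Theta+\sin^D\theta\cos\theta+\sin^D\theta'\cos\theta' .$$
The same computation gives
$$\sin^n\Theta\,\big((p-a)\cdot\nabla\Gamma-\Gamma\big)=\ell\sin^n\theta'.\tag{9}$$

Hold $\Theta$ fixed and let $\theta'$ increase from $0$, where $A_1=A_2=0$. Then $d\theta/d\theta'=-\sin^{D-1}\theta'/\sin^{D-1}\theta$, and
$$\frac{d}{d\theta'}(A_1,A_2)=n\sin^{D-1}\theta'\,\sin(\theta+\theta')\,\big(\cos(\theta-\theta'),\ \sin(\theta-\theta')\big).\tag{10}$$
So $A_2\ge0$ when $\theta'\le\theta$. Since $A_2$ is symmetric in $\theta$ and $\theta'$, it is nonnegative everywhere.

Thus $\Gamma$ is nonnegative, convex in $(s,r)$ and nondecreasing in $r$. It extends to $r=0$ by a monotone limit. Since $s$ is affine and $r$ is convex in $p$, the extension is convex on $\mathbb R^n$.

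For $0<s<\ell$ and small $r$ we have $\Theta<\pi/2$, so $\Gamma(s,0)\le\Gamma(s,r)<s$. This puts the open segment in $\Omega_a$. The last claim holds because $\Gamma\ge0$ everywhere and $\Gamma>0$ off the axis.

(c) By (b), these points are off the axis. By (9), the derivative of $z-\Gamma\cos\tau$ in the direction $p-a$ equals $-L\sin^n\theta'/\sin^n\Theta\ne0$ there. So the boundary is smooth, with normal parallel to $\hat z-\cos\tau\,\nabla\Gamma$. By (7) and (a), $\mathbf E^0$ is tangent to it.

For $\theta'\le\theta$ we have $\sin(\theta+\theta')\le2\cos\theta'$. Integrating (10) gives $|(A_1,A_2)|\le(2n/D)\sin^D\theta'\le4\sin^D\theta'$. With (9), for horizontal $v$,
$$\frac{|v\cdot N|}{|(p-a)\cdot N|}=\frac{|v\cdot\nabla\Gamma|}{(p-a)\cdot\nabla\Gamma-\Gamma}\le\frac{4|v|}{\ell\sin\theta'} .$$

It remains to bound $\sin\theta'$ from below. On the boundary $\omega$ is horizontal, so $\sin\Theta\ge\cos\tau$. Also
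$$F(\theta)\ge\tfrac12F(\Theta)\ge F(\Theta/2),$$
where the second inequality uses $\sin(\Theta-t)\ge\sin t$ for $0\le t\le\Theta/2$. Hence $\Theta/2\le\theta\le\Theta$, and $\sin\theta\ge\frac12\sin\Theta\ge L/(2\ell)$. Therefore $\ell\sin\theta'=\ell\,(d_a/d_b)\sin\theta\ge Ld_a/(2d_b)$. ∎

## B Proof of the forward-only theorem

We keep the notation of §A.2. Fix $0<\lambda\le1$, and put
$$\varrho=\frac{\lambda\ell}4,\qquad c_0=10^{-3},\qquad\kappa=\begin{cases}1/\lambda,&D=1,\\ 1+\log(1/\lambda),&D=2,\\1,&D\ge3.\end{cases}$$
We first estimate how the flux through a surface changes when a point charge is spread over its plate.

**Lemma B.1 (Flux of a spread charge).** *Let $o\in\{a,b\}$ and $d=|p-o|$. Let $\Sigma$ be a convex surface on which:*

- *(H1) $d\ge\varrho$;*
- *(H2) $\mu_o\{d\le t\}\le\big(1+\ell^2/(4t^2)\big)^{-D/2}$ for all $t>0$;*
- *(H3) $|v\cdot N|\le8(|v|/L)(1+\ell/d)\,|(p-o)\cdot N|$ for all horizontal $v$.*

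*For a random horizontal vector $v$, put*
$$\Delta=\int_\Sigma\big|\big(\mathbb E\,\mathbf e(p-o-v)-\mathbf e(p-o)\big)\cdot N\big|\,dS .$$
*Then $\Delta\le C_\lambda\,\mathbb E\min(1,|v|/L)$, where $C_\lambda$ depends only on $\lambda$. If $\mathbb Ev=0$, then*
$$\Delta\le C\Big(\kappa\,\frac{\mathbb E|v|^2}{L^2}+\Pr\big(|v|>c_0\lambda L\big)\Big).$$

*Proof.* First fix $v\ne0$. Put
$$\varepsilon=\frac{|v|}L,\qquad G=\sqrt n\,\frac{|(p-o)\cdot v|}{d\,|v|},\qquad Z=\frac{\sqrt n\,\ell}{d},\qquad Z_0=\frac{\lambda Z}4 .$$
We have $G\le\sqrt n$, and $Z_0\le\sqrt n$ by (H1).

*Moment bounds.* By (1), (2) and (H2),
$$\mu_o\{G\ge t\}\le2(1-t^2/n)_+^{D/2}\le2\exp(-t^2/4),\qquad\mu_o\{Z\ge t\}\le\Big(1+\frac{t^2}{4n}\Big)^{-D/2}.$$
The event $Z_0\ge t$ forces $Z\ge4t$ and $t\le\sqrt n$. Since $\log(1+4y)\ge y$ on $[0,1]$, we get $\mu_o\{Z_0\ge t\}\le\exp(-t^2/4)$. Define
$$M=(1+G+Z_0)^3\exp\big(16c_0(G^2+Z_0^2)\big).$$
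As $160c_0<\frac14$, the Cauchy–Schwarz inequality gives $\int M^5d\mu_o\le C$.

For $D\ge3$, Bernoulli's inequality bounds the tail of $Z$ by $(1+t^2/16)^{-3/2}$. So $\int(1+Z)^{5/2}d\mu_o\le C$, and we apply Hölder's inequality with exponents $5/4$ and $5$. For $D\le2$, we have $M\le C$ and $Z\le7/\lambda$, and the tail of $Z$ is at most $Ct^{-D}$. In all cases,
$$\int(1+Z)^2M\,d\mu_o\le C\kappa .\tag{11}$$

*Taylor expansion.* Points with $(p-o)\cdot N=0$ contribute nothing, by (H3). At the other points,
$$\mathbf e(p-o-tv)\cdot N=\psi(t)\;\mathbf e(p-o)\cdot N,\qquad\psi(t)=(1-t\xi)\exp\varphi(t),$$
where
$$\xi=\frac{v\cdot N}{(p-o)\cdot N},\qquad\varphi(t)=-n\log\frac{|p-o-tv|}{d}.$$
By (H3), $|\xi|\le8\varepsilon(1+Z)$. The number $\psi'(0)$ is linear in $v$, and $|\psi'(0)|\le8\varepsilon(1+Z)(1+G)$. By (11) and the Cauchy–Schwarz inequality,
$$\int|\psi'(0)|\,d\mu_o\le C\sqrt\kappa\,\varepsilon .\tag{12}$$

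Suppose that $\varepsilon\le c_0\lambda$. Then $|v|\le d/4$, $\varepsilon Z\le4c_0Z_0$ and $|\xi|\le1+Z_0$. For $0\le t\le1$,
$$|\varphi'|\le2(\varepsilon GZ+\varepsilon^2Z^2)\le2\varepsilon Z(G+Z_0)\le16c_0(G^2+Z_0^2),\qquad|\varphi''|\le2\varepsilon^2Z^2 .$$
Since
$$\psi''=\big[(1-t\xi)(\varphi''+\varphi'^2)-2\xi\varphi'\big]\exp\varphi,$$
it follows that $|\psi''|\le C\varepsilon^2(1+Z)^2M$. By (11),
$$\int|\psi(1)-1-\psi'(0)|\,d\mu_o\le C\kappa\varepsilon^2 .\tag{13}$$

For every $v$, (2) gives $\int|\psi(1)-1|\,d\mu_o\le4$. Together with (12) and (13), this proves the first claim.

It also shows that for $\varepsilon>c_0\lambda$ the left side of (13) is at most $4+C\sqrt\kappa\,\varepsilon\le C(1+\kappa\varepsilon^2)$. If $\mathbb Ev=0$, then $\mathbb E\psi'(0)=0$ at every point. Taking expectations proves the second claim. ∎

We next choose the surfaces. Let $B_a$ be the open ball of radius $\varrho$ about $a$, and set
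$$H=\Pi\cap\{d_a=d_b\},\qquad\Sigma_a=\partial\Omega_a\cap\Pi\cap\{\varrho\le d_a\le d_b\},\qquad\Sigma_a'=(\partial B_a\cap\Pi)\setminus\Omega_a .$$
The map $p\mapsto a+b-p$ preserves $\Pi$ and exchanges $a$ and $b$. Let $\Omega_b,B_b,\Sigma_b,\Sigma_b'$ be the images of the corresponding sets under this map.

**Lemma B.2 (The barrier surfaces).** *Conditions (H1)–(H3) hold for $H$, $\Sigma_a$ and $\Sigma_b$ with either choice of $o$. They also hold for $\Sigma_a'$ with $o=a$, and for $\Sigma_b'$ with $o=b$. Moreover, $\mu_a(\Sigma'_a)=\mu_b(\Sigma_b')\le(\varrho/\ell)^D$.*

*Proof.* By symmetry it is enough to treat $H$, $\Sigma_a$ and $\Sigma_a'$. Condition (H1) is clear.

On $H$ we have $\mu_a=\mu_b$ by symmetry. On $\Sigma_a$ we have $\mu_a=\mu_b$ because $\mathbf E^0\cdot N=0$. A point of either surface with $d\le t$ satisfies $r\le t$ and $\ell-s\ge\ell/2$, so $\theta'\le\arctan(2t/\ell)$. Now (2), applied at $b$, and (1) give (H2).

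On $H$, (H3) holds because $|(p-o)\cdot N|=\ell/2$. On $\Sigma_a$ it follows from Lemma A.5(c). For $o=a$, use $d_b/d_a\le1+\ell/d_a$. For $o=b$, use $|(p-b)\cdot N|=(d_b/d_a)^n|(p-a)\cdot N|$ and $d_b\ge d_a$.

On $\Sigma_a'$, (H3) holds because $|(p-a)\cdot N|=d_a$. This surface misses the axis, by Lemma A.5(b). For each $\eta$, define $\Theta_\eta\in(0,\pi)$ by $\cos\tau\cot\Theta_\eta+\eta\cdot\hat z=0$. The condition $z>0$ means $\theta<\Theta_\eta$. By (7), the condition $p\notin\Omega_a$ means $\Theta\ge\Theta_\eta$. So on $\Sigma_a'$,
$$0<F(\Theta_\eta)-F(\theta)\le F(\theta')\le(\varrho/\ell)^D .$$
The last step uses $\theta'\le\arcsin(\varrho/\ell)$ and (1). On $\partial B_a$ we have $\mu_a=dF(\theta)\,d\eta$, with $d\eta$ the uniform probability. Hence $\mu_a(\Sigma_a')\le(\varrho/\ell)^D$. This implies (H2) for $t\ge\varrho$, and (H2) is trivial for $t<\varrho$. ∎

We can now prove the main theorem.

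*Proof of Theorem 3.1(i)–(iii).* For the moment, $x_a$ and $x_b$ are arbitrary. Let $U_a,U_b\subset\mathbb R^D$ be the open balls of radius $\varrho$ about them.

Apply Lemma B.1 to the eight pairs $(\Sigma,o)$ of Lemma B.2. For $o=a$ take $v=(X-x_a,0)$ with $X\sim\mathbb P$. For $o=b$ take $v=(Y-x_b,0)$ with $Y\sim\mathbb Q$. Let $\Delta_*$ be the sum of the eight integrals, and put
$$\zeta=\lambda^D+\mathbb P(U_a^c)+\mathbb Q(U_b^c)+\Delta_*,\qquad J=\Lambda\{\gamma(0)\in U_a,\ \gamma(L)\in U_b\}.$$
We show that $|\beta_L-2\tau/\pi|\le C\zeta$.

**1. Reduction to $J$.** A point of $U_b\times\{L\}$ is at distance at least $3\ell/4$ from $a$. It sees $\overline{B_a}$ inside a cap of angular radius $\arcsin(\lambda/3)$. By (1) and (2), a unit charge there sends absolute flux at most $\lambda^D$ through any convex surface in $\overline{B_a}$. A unit charge anywhere else sends at most $2$.

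So the field of $\mathbb Q$ has absolute flux at most $2\zeta$ through such a surface. The same holds with the plates exchanged. In particular,
$$(\mathbb Q*K_L)(U_a)+(\mathbb P*K_L)(U_b)\le C\zeta .\tag{14}$$

Let $\Lambda^{\mathbb P}=\int\Lambda_x\,d\mathbb P(x)$ be the law of the sampled line, and let $\widehat{\mathbb Q}$ be the law of its endpoint. By (6), $2\Lambda-\Lambda^{\mathbb P}$ is a positive measure under which $\gamma(0)$ has law $\mathbb Q*K_L$. Hence
$$\widehat{\mathbb Q}\le\mathbb Q+\mathbb P*K_L,\qquad2J-(\mathbb Q*K_L)(U_a)\le\widehat{\mathbb Q}(U_b)\le2J+\mathbb P(U_a^c).$$
Since $\beta_L$ is the mass of $(\widehat{\mathbb Q}-\mathbb Q)^+$, we have
$$\mathbb Q(U_b)-\widehat{\mathbb Q}(U_b)\le\beta_L\le\widehat{\mathbb Q}(U_b^c)+(\mathbb P*K_L)(U_b).$$
With (14), these inequalities give
$$|\beta_L-(1-2J)|\le C\zeta .\tag{15}$$

**2. Few lines cross the barriers.** Let $H^-=\{p\in H:\mathbf E\cdot u\le0\}$. Call a line *bad* if it meets one of $\Sigma_a,\Sigma_a',\Sigma_b,\Sigma_b',H^-$, or starts on $\partial U_a$, or ends on $\partial U_b$. Call it *good* otherwise.

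Each of these five surfaces carries absolute flux at most $C\zeta$:

- On $\Sigma_a$ and $\Sigma_b$, we have $\mathbf E\cdot N=(\mathbf E-\mathbf E^0)\cdot N$. The flux is at most $\Delta_*$.
- On $H^-$, we have $|\mathbf E\cdot u|\le|(\mathbf E-\mathbf E^0)\cdot u|$ because $\mathbf E^0\cdot u>0$. The flux is at most $\Delta_*$.
- On $\Sigma_a'$, the field of $\mathbb P$ contributes at most $\mu_a(\Sigma_a')+\Delta_*$. The field of $\mathbb Q$ contributes at most $2\zeta$, by Step 1. The surface $\Sigma_b'$ is symmetric.

Also $f_0(\partial U_a)+f_L(\partial U_b)\le\zeta$, by (6). Lemma A.3 therefore gives $\Lambda(\text{bad})\le C\zeta$.

**3. Good lines are classified on $H$.** Whenever a good line meets $H$, it crosses transversally in the direction $u$. So it meets $H$ at most once.

Suppose it does so at height $z_*$. On $(0,z_*]$ it lies in $\{d_a\le d_b\}$ and avoids the boundary of $\Omega_a\cup B_a$. It is therefore inside this union throughout, or outside its closure throughout. By Lemma A.5(b), the closure meets the source plate in $\overline{U_a}\times\{0\}$. Also $B_a$ misses $H$. Thus the line starts in $U_a$ if and only if its crossing point lies in $\Omega_a$. In the same way, it ends in $U_b$ if and only if its crossing point lies in $\Omega_b$.

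Every line from $U_a$ to $U_b$ meets $H$. Hence a good line goes from $U_a$ to $U_b$ exactly when it meets $W=H\cap\Omega_a\cap\Omega_b$.

**4. From lines to flux.** Let $\mathcal N$ and $\mathcal N^-$ count the meetings of a line with $W$ and with $H^-$. Between two meetings with $H\setminus H^-$ there is a meeting with $H^-$. So $\mathcal N\le1+2\mathcal N^-$ for every line. By Steps 2 and 3,
$$\Big|\int\mathcal N\,d\Lambda-J\Big|\le\Lambda(\text{bad})+2\int\mathcal N^-d\Lambda\le C\zeta .$$
By Lemma A.3, $\int\mathcal N\,d\Lambda=\int_W|\mathbf E\cdot u|\,dS$. This differs from $\int_W\mathbf E^0\cdot u\,dS$ by at most $\Delta_*$.

**5. The flux of the point charges.** On the hyperplane $\{d_a=d_b\}$ we have $\theta=\theta'$, and
$$\mathbf E^0\cdot u\,dS=2\,dF(\theta)\,d\eta=dF(\Theta)\,d\eta .$$
So $\omega$ carries this flux to the uniform probability on the unit sphere.

On this hyperplane, (7) shows that $\Omega_a$ corresponds to $\omega\cdot\hat z>0$. The map $p\mapsto a+b-p$ acts on it by $\eta\mapsto-\eta$. So $\Omega_b$ corresponds to $\omega\cdot\hat z'>0$, where $\hat z'=2u\cos\tau-\hat z$. The unit vectors $\hat z$ and $\hat z'$ make the angle $2\tau$. Since $\Omega_a\cap\Omega_b\subset\Pi$,
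$$\int_W\mathbf E^0\cdot u\,dS=\frac12-\frac\tau\pi .$$
Step 4 and (15) now give
$$|J-\tfrac12+\tau/\pi|\le C\zeta,\qquad|\beta_L-2\tau/\pi|\le C\zeta .\tag{16}$$

**6. Choice of parameters.** Take $x_a=m_{\mathbb P}$ and $x_b=m_{\mathbb Q}$. Since $\varrho>c_0\lambda L$, Lemma B.1 gives, for every $\lambda\in(0,1]$,
$$\zeta\le C\Big(\lambda^D+\kappa\frac{\sigma^2}{L^2}+\Pr\big(|X-m_{\mathbb P}|>c_0\lambda L\big)+\Pr\big(|Y-m_{\mathbb Q}|>c_0\lambda L\big)\Big).\tag{17}$$

For (i), Chebyshev's inequality and $\kappa\le\lambda^{-2}$ bound the right side by $C\big(\lambda^D+\sigma^2/(\lambda L)^2\big)$. If $0<\sigma\le L$, take $\lambda=(\sigma/L)^{2/(D+2)}$. If $\sigma=0$, let $\lambda\to0$. If $\sigma>L$, the claim is trivial.

For (ii), suppose $0<R\le c_0L$ and take $\lambda=R/(c_0L)$. The probabilities in (17) vanish, while $\kappa=1$, $\sigma^2\le2R^2$ and $\lambda^D\le\lambda^2$. The case $R=0$ follows from (i), and the case $R>c_0L$ is trivial.

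For (iii), take instead $x_a=x_b=0$, so that $\tau=0$ and $\ell=L$ in (16). Fix $\lambda$. The first bound of Lemma B.1 and dominated convergence give $\limsup_{L\to\infty}\zeta\le\lambda^D$. Now let $\lambda\to0$. ∎

*Proof of Corollary 3.2.* The first claim is Theorem 3.1(i) with $\tau=0$. For the second, choose $a$, $b$ and $\lambda$ as in the proof of (i). The sampled line goes from $U_a$ to $U_b$ with probability at least $2J-(\mathbb Q*K_L)(U_a)\ge1-C\zeta$. Since $\Lambda^{\mathbb P}\le2\Lambda$, it is bad with probability at most $C\zeta$.

By Step 3, a good line from $U_a$ to $U_b$ stays in $\Omega_a\cup B_a\cup\Omega_b\cup B_b$. The balls have radius at most $L/4$. For $\tau=0$, both $\Omega_a$ and $\Omega_b$ are given off the axis by $F(\theta)+F(\theta')<\frac12$.

At such a point, one of the two angles, say $\vartheta$, has $F(\vartheta)<\frac14$. The standard bound $\int_0^\pi\sin^{D-1}t\,dt\ge\sqrt{2\pi/D}$ gives
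$$\tfrac14<\tfrac12-F(\vartheta)\le\sqrt{D/(2\pi)}\,\cot\vartheta\le\sqrt{D/(2\pi)}\;L/r .$$
Hence $r<2L\sqrt D$. ∎

## C Proof of the exact transfer theorem

In this section the constants in $O(\cdot)$ may depend on $D$ and $L$.

**Lemma C.1 (The mirror kernel).**

*(a) The field $\mathbf g-2\mathbf e$ is bounded, divergence-free and curl-free on $\{|z|<3L/2\}$.*

*(b) In $\Pi$ we have $0<g_z\le K_z$ and $\int g_z(x,z)\,dx=1-z/L$.*

*(c) $\int_0^L|\mathbf g_x|\,dz=O(|x|^{1-D})$ for all $x\ne0$. Uniformly in $z\in(0,L)$, we have $\mathbf g_x=c_1x/|x|^D+O(|x|^{-D})$, where $c_1$ depends only on $D$ and $L$.*

*Proof.* (a) For $|z|<3L/2$ and $j\ne0$ we have $|z+2jL|\ge|j|L/2$. So the horizontal terms of $\mathbf g-2\mathbf e$ are dominated by a multiple of
$$\sum_{j\ne0}|x|\,(|x|^2+j^2L^2/4)^{-n/2}.$$
This series converges locally uniformly and is bounded in $x$. For $D\ge2$, bound its terms by $(|j|L/2)^{-D}$. For $D=1$, compare it with an integral.

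The function $e_z(x,t)$ is odd in $t$, and $\partial_te_z=O(|t|^{-n})$. So the $j$-th pair of vertical terms is $O(j^{-n})$, uniformly in $x$. Thus $\mathbf g-2\mathbf e$ is a bounded, locally uniform limit of divergence-free and curl-free fields.

(b) In $\Pi$,
$$g_z=\sum_{j\ge0}\big(K_{z+2jL}-K_{2(j+1)L-z}\big).$$
The function $g_z-K_z$ is harmonic, extends continuously to $\overline\Pi$, and tends to zero as $|x|\to\infty$. It equals $0$ at $z=0$, by telescoping, and equals $-K_L$ at $z=L$. The maximum principle gives $g_z\le K_z$. The function $g_z$ itself has nonnegative lower limits on the boundary and at infinity, and it is not identically zero. Hence $g_z>0$.

The Fourier transforms of the summands are nonnegative. They add up to the integrable function
$$\frac{\sinh((L-z)|\xi|)}{\sinh(L|\xi|)} .$$
By Fourier inversion, this is the transform of $g_z(\cdot,z)\in L^1$. Its limit at $\xi=0$ is $1-z/L$.

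(c) We have
$$\mathbf g_x=\frac{2x}{S_D}\sum_{j\in\mathbb Z}\big(|x|^2+(z+2jL)^2\big)^{-n/2}.$$
The integral $I=\int_{\mathbb R}(|x|^2+t^2)^{-n/2}dt$ is a constant multiple of $|x|^{-D}$. Integrating the sum over $z\in(0,L)$ gives $I/2$, which proves the first claim. The integrand of $I$ has total variation $2|x|^{-n}$, so the sum differs from $I/(2L)$ by at most $2|x|^{-n}$. This proves the second claim. ∎

*Proof of Theorem 3.3.*

**1. Admissibility.** By Lemma C.1(a), $\mathbf E^{\rm m}$ is smooth, divergence-free and curl-free in $\Pi$, and integrable on bounded subsets. By Lemma C.1(b), $E^{\rm m}_z(\cdot,z)$ is positive, with mass $(1-z/L)+z/L=1$. The same part gives
$$\|g_z(\cdot,z)-K_z\|_{L^1}=\|g_z(\cdot,L-z)\|_{L^1}=z/L .$$
So $f_0=\mathbb P$, and by symmetry $f_L=\mathbb Q$.

For Definition A.1(b), consider
$$\frac1R\int_0^L\int_{R<|x|<2R}\big|\mathbf g_x(x-x',z)-\mathbf g_x(x-y',L-z)\big|\,dx\,dz .$$
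By the first bound of Lemma C.1(c), this is bounded uniformly in $x'$, $y'$ and $R$. By the second, for fixed $x'$ and $y'$ the leading terms cancel and the integrand decays like $|x|^{-D}$ or faster. The expression therefore tends to zero. Dominated convergence with respect to $\mathbb P\otimes\mathbb Q$ shows that $\mathbf E^{\rm m}$ is admissible.

**2. Transfer.** Since $f_0=\mathbb P$, the sampled line has law $\int\Lambda_x\,d\mathbb P(x)=\Lambda$. By Lemma A.2, its endpoint has law $f_L=\mathbb Q$.

**3. Determinism.** By Lemma C.1(a), near $z=0$ the field $\mathbf E^{\rm m}$ is twice the field of $\mathbb P$ plus a field harmonic across the plate. If $\mathbb P$ has a density, Lemma A.4 shows that $\gamma(0)$ almost surely determines $\gamma$. If $\mathbb Q$ has a density, the same argument at $z=L$ shows that $\gamma(L)$ almost surely determines $\gamma$. This gives the inverse map.

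**4. Uniqueness.** Let $\mathbf w$ be the difference of two curl-free admissible fields with the same $f_0$ and $f_L$. Its components are harmonic. For $\phi\in C_c^\infty(\mathbb R^D)$, the function $\phi*w_z(\cdot,z)$ is bounded and harmonic in $\Pi$, with zero boundary values. By odd reflection and Liouville's theorem, it vanishes. Hence $w_z=0$.

Since $\mathbf w$ is curl-free, $\mathbf w_x$ does not depend on $z$, and so it is harmonic on $\mathbb R^D$. Definition A.1(b) gives $\int_{R<|x|<2R}|\mathbf w_x|\,dx=o(R)$. The mean value property, on annuli centered at any point $x_0$, then gives $|\mathbf w_x(x_0)|=o(R^{1-D})$. So $\mathbf w=0$. ∎
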